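# Optimal fidelity of mixed-state cloning from longest increasing subsequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known copy-complexity lower bounds for mixed-state cloning penalize a cloner only for output that leaves the support of the state. We show that, to leading order, this is the entire cost. For a $d$-dimensional state of rank $l$ whose nonzero eigenvalues are not too small, the optimal $N\to N+M$ cloning fidelity is $(1+o(1))[(L+l)/(L+d)]^M$. Here $L$ is the expected length of the longest weakly increasing subsequence of $N$ letters drawn from the spectrum. Over all states, the optimal worst-case fidelity is $(1+o(1))[1-d^2/(d+2\sqrt N)^2]^M$. Both formulas hold for fixed $M$ as $N\to\infty$, uniformly in $d$. In high dimension, one additional copy at any fixed infidelity $\varepsilon$ therefore costs $(1+o(1))d^2(1-\sqrt\varepsilon)^2/(4\varepsilon)$ input copies. At fidelity $3/4$, this is twelve times fewer than cloning by random purification requires.

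---

*Introduction—* An unknown quantum state cannot be copied exactly [1], and the quantitative form of this principle is the best fidelity with which $\rho^{\otimes N}$ can be turned into $\rho^{\otimes(N+M)}$. For pure states, Werner found this number in every dimension [2].

For mixed states of rank at most $r$, Jeon, Sohn, and Oh [3] and Fanizza, Grinko, Scharnhorst, and Spilecki [4] showed that a small infidelity $\varepsilon$ costs $N=\Theta(Mrd/\varepsilon)$ copies. Their protocol, which also appears in Ref. [5], applies Werner's map to a random purification [6]. Fei and Wang [7] then found limiting fidelities for simple full-rank spectra and for projector states, with $d$ fixed and $M$ proportional to $N$. These results leave the fidelity in high dimension undetermined. For $M=1$, $r=d$, and $N\ll d^2$, even its order is open: random purification guarantees about $N/d^2$, while the converse bounds allow order $\sqrt N/d$.

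Our starting point is a feature of those converse bounds. They only test whether all output systems lie in the support of $\rho$. The probability of passing is controlled by the first row of a random Young diagram, that is, by a longest increasing subsequence. This looks like a lossy relaxation, since a good clone must also be correct inside the support. We ask whether anything is lost. Is staying in the support the only obstruction to cloning, and does the longest increasing subsequence appear in the true fidelity?

We answer both questions affirmatively, to leading order. Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and define

$$F^\star=\sup_{\mathcal T}\ \inf_{\operatorname{rank}\rho\le r}F\big(\rho^{\otimes(N+M)},\mathcal T(\rho^{\otimes N})\big),\qquad f_l=\frac{N/l+2\sqrt N+l}{N/l+2\sqrt N+d},$$

where $\mathcal T$ ranges over all channels.

**Theorem 1.** *Uniformly in $1\le r\le d$ and $1\le M\le N^{1/64}$, as $N\to\infty$,*

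$$F^\star=\big(1+O(MN^{-1/48})\big)\min_{1\le l\le r}f_l^M .$$

*In particular, for $r=d$,*

$$F^\star=\big(1+O(MN^{-1/48})\big)\left(1-\frac{d^2}{(d+2\sqrt N)^2}\right)^{M}.\tag{1}$$

*The optimal worst-case trace distance is $1-F^\star+O(MN^{-1/48})$.*

The error is relative, so the theorem also covers vanishing fidelities. For $M=1$ and $1\ll N\ll d^2$, Eq. (1) gives $F^\star\sim4\sqrt N/d$. The hardest states can be taken flat, of rank about $d\sqrt N/(d+2\sqrt N)$. This rank moves from $\sqrt N$ to $d/2$ as $N/d^2$ grows.

Behind Theorem 1 is a formula for individual spectra. Draw $N$ independent letters from $\{1,\dots,d\}$, with the eigenvalues of $\rho$ as probabilities. Let $L=L_N(\rho)$ be the expected length of the longest weakly increasing subsequence.

**Theorem 2.** *Fix $0<a\le1/16$ and let $M\le N^{a/4}$. There is a cloning map, depending only on $N,M,d,a$, whose fidelity is*

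$$\big(1+O(MN^{-a/3})\big)\left(\frac{L+l}{L+d}\right)^{M}\tag{2}$$

*on every state $\rho$, of any rank $l$, whose nonzero eigenvalues are all equal or all at least $N^{3a-1}$. No cloning map has a larger worst-case fidelity on the orbit $\{U\rho U^\dagger\}$, up to the same error.*

Knowing such a spectrum therefore does not help, to leading order. Some condition on small eigenvalues is necessary, because the rank is discontinuous and the fidelity is not.

*Pure states and the first row—* Werner's map appends the identity and projects onto the symmetric subspace. Its fidelity is $\prod_{i=0}^{M-1}(N+1+i)/(N+d+i)$. A pure state produces a constant word, so $L=N$ and $l=1$, and Eq. (2) agrees with this value.

A mixed input is spread over Schur–Weyl sectors labeled by Young diagrams $\lambda$, and $L$ is the mean length of the first row $\lambda_1$. For a flat state of rank $l$, the average row has length $N/l$, whereas $L\sim N/l+2\sqrt N$. The second term is the one familiar from Ulam's problem on random permutations. It affects the fidelity at leading order when $l$ is comparable to $\sqrt N$, and for $N=O(d^2)$ this is where the hardest states lie.

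*Upper bound on the fidelity—* This direction is essentially due to Refs. [3,4]. Section S2 of the Supplemental Material (SM) adapts it to arbitrary spectra.

*Proof sketch.* In sector $\lambda$, the cited bound says that the output stays in the support with probability at most roughly $[(\lambda_1+l)/(\lambda_1+d)]^M$. Concentration lets us replace $\lambda_1$ by $L$. ∎

*Lower bound on the fidelity—* Our main contribution is a cloner that attains this ceiling. It adds one system at a time:

$$\mathcal C_n(X)=\mathrm{Sym}\big[W_n^{1/2}(X\otimes I)W_n^{1/2}\big],\qquad W_n\propto e^{\beta J_{n+1}}\ \text{in each input sector}.$$

Here $\mathrm{Sym}$ permutes the systems at random, and $J_{n+1}$ is the sum of the swaps between the new system and the $n$ old ones. The eigenvalues of $J_{n+1}$ record where the new box joins the diagram. We take $\beta$ slightly larger than $N^{-1/2}$. The box then lands near the right-hand end of the diagram, while the weights still vary slowly between neighboring corners.

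Each step is a weighted combination of the elementary covariant maps classified in Ref. [8]. Other rules for choosing the output diagram are used for cloning in Ref. [7], and boxes are removed from the first row for purity amplification in Ref. [9].

*Proof sketch.* Let $\Pi$ project onto the eigenvalues that are not too small, and keep only the part of the output in which the appended $I$ is replaced by $\Pi$. This part equals $R\rho^{\otimes(n+1)}$ for a Hermitian $R$ commuting with the target. An exact partial-trace formula shows that $R$ has mean close to $\theta=(L+l)/(L+d)$. Comparing two consecutive steps shows that its second moment is at most about $\theta^2$. Hence $R$ is nearly constant, and the output contains an almost perfect clone with weight $\theta$. Iteration gives $\theta^M$. If the small eigenvalues carry too much weight for this argument, appending maximally mixed states already beats the value in Theorem 1. SM Section S3 gives the complete proof. ∎

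*Relation with random purification—* With a purifying register of dimension $r$, the random-purification cloner keeps a rank-$l$ state in its support with probability

$$\prod_{i=0}^{M-1}\frac{N+rl+i}{N+rd+i}\tag{3}$$

(SM Section S4). Even when it is told the rank, so that $r=l$, each factor is about $(N/l+l)/(N/l+d)$. It thus uses the average row where the optimal cloner uses the longest.

For arbitrary states, $M=1$, fixed $\varepsilon\in(0,1)$, and $d\to\infty$, the two copy complexities are

$$N_{\rm opt}\sim\frac{(1-\sqrt\varepsilon)^2}{4\varepsilon}\,d^2,\qquad N_{\rm RP}\sim\frac{1-\varepsilon}{\varepsilon}\,d^2 .\tag{4}$$

Their ratio $4(1+\sqrt\varepsilon)/(1-\sqrt\varepsilon)$ equals $12$ at $\varepsilon=1/4$ and diverges as $\varepsilon\to1$.

*Conclusion—* We have shown that the support bound gives the leading-order cloning fidelity, and that Werner's formula extends to mixed states with the number of copies replaced by a longest increasing subsequence. The exponents in the error terms are not optimized. The error is relative to $F^\star$, so it does not resolve $1-F^\star$ when that quantity is below $MN^{-1/48}$, as happens at fixed $d$. The high-dimensional problem with $M$ proportional to $N$ also remains open.

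---

# Supplemental Material

## S1. Review of representation theory

Permutations act on $(\mathbb C^d)^{\otimes n}$ by permuting factors. Operators on the first $n$ factors are extended by the identity, and $K^{(i)}$ denotes a one-system operator $K$ on factor $i$. Put $\mathrm{Sym}_n(X)=\frac1{n!}\sum_{\pi\in S_n}\pi X\pi^{-1}$. For $C\in\mathbb C[S_n]$,

$$\mathrm{Sym}_n(CX)=\mathrm{Sym}_n(XC).\tag{S1}$$

If $C\ge0$, this equals $\mathrm{Sym}_n(C^{1/2}XC^{1/2})$, so $X\mapsto\mathrm{Sym}_n(CX)$ is completely positive.

**Jucys–Murphy elements [10].** For $\lambda\vdash n$, let $P_\lambda\in\mathbb C[S_n]$ be the central projector and $\dim\lambda$ the dimension of the corresponding irreducible representation. Write $\lambda\nearrow\mu$ if $\mu$ is $\lambda$ with one box added. The *content* of a box is its column index minus its row index. The element $J_{n+1}=\sum_{i\le n}(i,n+1)$ commutes with $S_n$, and

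$$J_{n+1}P_\lambda P_\mu=c\,P_\lambda P_\mu,$$

where $c$ is the content of the added box. The contents of the addable boxes lie in $[-\lambda_1',\lambda_1]$, where $\lambda_1'$ is the number of rows. They strictly interlace the contents of the removable boxes. For $s=(n,n+1)$,

$$sJ_ns=J_{n+1}-s.\tag{S2}$$

**Transition measure [11].** The numbers $k_\lambda(c)=\dim\mu/((n+1)\dim\lambda)$ form a probability measure of mean zero on the addable contents. Let $G_\lambda(z)=\sum_c k_\lambda(c)/(z-c)$. If $\kappa\nearrow\lambda$ by a box of content $x$, then

$$G_\lambda(z)=G_\kappa(z)\,\frac{(z-x)^2}{(z-x)^2-1}.\tag{S3}$$

**Random diagrams.** Let $\mathbb E_n$ denote expectation over diagrams with $\Pr(\lambda)=\operatorname{Tr}(P_\lambda\rho^{\otimes n})$. By the RSK correspondence (see Ref. [12]), $\lambda_1$ and $\lambda_1'$ are distributed as the lengths of the longest weakly increasing and strictly decreasing subsequences of the random word. Thus $L_n=\mathbb E_n\lambda_1$, and $L=L_N$. The concentration inequality for configuration functions [13] gives

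$$\mathbb E_n e^{t(\lambda_1-L_n)}\le e^{L_n(e^t-t-1)}\quad(t\ge0),\qquad \operatorname{Var}\lambda_1\le L_n .\tag{S4}$$

For a flat state of rank $l$, Theorem 5.2 of Ref. [12] gives

$$L\le N/l+2\sqrt N .\tag{S5}$$

We also need a lower bound that is uniform over spectra. For flat spectra, its leading order follows from Biane's limit shapes [14].

**Lemma 1 (Length of the first row).** *For every state in every dimension,*

$$L\ge\big(1-O(N^{-1/4}\ln N)\big)\big(N\operatorname{Tr}\rho^2+2\sqrt N\big).$$

The proof is in Sec. S5 A. Throughout, $N$ is large, so that $L\ge\sqrt N$.

Finally, for $1\le j\le d$ and $x\ge0$, define

$$\theta_j(x)=\frac{x+j}{x+d}.$$

This function is nondecreasing and concave. The ratio $\theta_j(x)/\theta_j(L)$ lies between $1$ and $(x+j)/(L+j)$, so

$$\left|\theta_j(x)/\theta_j(L)-1\right|\le|x-L|/L.\tag{S6}$$

## S2. Upper bound on the fidelity

We use the following result, which combines Lemmas 6 and 7 in the SM of Ref. [3]. Lemma 1.4 of Ref. [4] gives a slightly sharper version.

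**Lemma 2 (Support bound [3]).** *Let $\Pi$ be a rank-$l$ projector, let $\lambda\vdash N$ have at most $l$ rows, and let $\sigma_\lambda$ be the state proportional to $P_\lambda\Pi^{\otimes N}$. Every unitary-covariant, permutation-invariant $N\to N+M$ channel satisfies*

$$\operatorname{Tr}\big[\Pi^{\otimes(N+M)}\mathcal T(\sigma_\lambda)\big]\le\prod_{i=l+1}^d\frac{\lambda_1+i+M-2}{\lambda_1+i+2M-2}.$$

The product telescopes to $\prod_{j=1}^M\theta_l(\lambda_1+M-2+j)\le\theta_l(\lambda_1+2M)^M$.

**Theorem 3 (Upper bound).** *Let $\rho$ be any state of rank $l$, let $M\le\sqrt N$, and put $t=e^{3M^2/\sqrt N}\theta_l(L)^M$. Every cloning map has fidelity at most $t$, and trace-distance error at least $1-t$, on some state $U\rho U^\dagger$.*

*Proof.* The target passes the support test with certainty. By data processing, it suffices to show that the output passes with probability at most $t$ on average over Haar-random $U$.

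Let $\Pi$ be the support projector of $\rho$. The average equals $\operatorname{Tr}[\Pi^{\otimes(N+M)}\bar{\mathcal T}(\rho^{\otimes N})]$, where $\bar{\mathcal T}$ is the channel twirled over unitaries and permutations. By covariance, we may average the input over unitaries of the support, which turns it into $\mathbb E_N\sigma_\lambda$. Lemma 2 bounds the result by $\mathbb E_N\theta_l(\lambda_1+2M)^M$.

Concavity gives $\theta_l(x)\le\theta_l(L)e^{b(x-L)}$ with $b=\theta_l'(L)/\theta_l(L)\in[0,1/L]$. Since $Mb\le1$, Eq. (S4) yields

$$\mathbb E_N\theta_l(\lambda_1+2M)^M\le\theta_l(L)^M e^{2M^2b+L(Mb)^2}\le t.\qquad∎$$

## S3. Lower bound on the fidelity

Fix $0<a\le1/16$, let $M\le N^{a/4}$, and set

$$\beta=N^{a-1/2},\qquad\tau=N^{3a-1},\qquad\eta=N^{-a/3}.$$

Implicit constants, and the threshold for large $N$, depend only on $a$. For each diagram, define

$$Z_\lambda=\sum_ck_\lambda(c)e^{\beta c},\qquad \bar c_\lambda=\frac1{Z_\lambda}\sum_c c\,k_\lambda(c)e^{\beta c},\qquad w_\lambda(x)=\frac{e^{\beta x}}{(d+\lambda_1)Z_\lambda}.$$

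For all $n\ge0$, with the same $\beta$, put

$$W_n=\sum_{\lambda\vdash n}w_\lambda(J_{n+1})P_\lambda,\qquad V_n=\sum_{\lambda\vdash n}\frac{P_\lambda}{d+\lambda_1},\qquad\mathcal C_n(X)=\mathrm{Sym}_{n+1}[W_n(X\otimes I)].$$

The operator $W_n$ is a positive element of $\mathbb C[S_{n+1}]$ that commutes with $S_n$. The next two lemmas are proved in Secs. S5 B and S5 C.

**Lemma 3 (Weights).** *For every $\lambda$,*

$$w_\lambda(\lambda_1)\le\theta_1(\lambda_1),\qquad\lambda_1-\beta^{-1}\ln(\lambda_1+1)\le\bar c_\lambda\le\lambda_1 .$$

*If $\kappa\nearrow\lambda$, then $Z_\kappa\le Z_\lambda\le e^\beta Z_\kappa$. In particular, $w_\lambda\le w_\kappa$ pointwise.*

**Lemma 4 (Partial trace).** *For $n\ge1$,*

$$\operatorname{Tr}_{n+1}W_n=\sum_{\lambda\vdash n}\frac{d+\bar c_\lambda}{d+\lambda_1}P_\lambda .\tag{S7}$$

*Moreover, there is $\Phi_n\in\mathbb C[S_n]$ with $0\le\Phi_n\le\frac\beta2(V_{n-1}+W_{n-1})$ such that, for every one-system operator $K$,*

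$$\operatorname{Tr}_{n+1}\big[W_nK^{(n+1)}\big]=(\operatorname{Tr}K)V_n+n\,\mathrm{Sym}_n\big[\Phi_nK^{(n)}\big].\tag{S8}$$

By Eqs. (S1) and (S7), $\mathcal C_n$ is completely positive and does not increase the trace. Our cloner $\mathcal T_\beta$ applies $\mathcal C_{N+M-1}\circ\dots\circ\mathcal C_N$ and assigns the missing trace to the maximally mixed state.

**Theorem 4 (Lower bound).** *Let $\Pi$ be a spectral projector of $\rho$ of rank $l\ge1$, and let $Q=I-\Pi$. Suppose that*

$$\rho\Pi\ge\frac{\tau L}{L+l}\,\Pi,\qquad\rho Q\le\tau Q,\qquad\delta:=\operatorname{Tr}\rho Q\le N^{-2a}.\tag{S9}$$

*Put $\theta=\theta_l(L)$. Then there is an operator $0\le\omega\le\mathcal T_\beta(\rho^{\otimes N})$ with*

$$\big\|\omega-\theta^M\rho^{\otimes(N+M)}\big\|_1=O(M\eta)\,\theta^M .$$

*Proof.* Let $N-1\le n\le N+M$. Adding a letter lengthens the longest increasing subsequence by at most one, so $|L_n-L|\le M$. By Eq. (S4), the variable $\xi=(|\lambda_1-L|+1)/L$ satisfies

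$$\mathbb E_n\xi^2=O(1/L)=O(N^{-1/2}).\tag{S10}$$

Together with Eq. (S6), this gives

$$\mathbb E_n\big[\theta_j(\lambda_1+1)\,\theta_l(\lambda_1+1)\big]\le\big(1+O(N^{-1/4})\big)\theta_j(L)\,\theta\qquad(1\le j\le d).\tag{S11}$$

Define $H_n=\operatorname{Tr}_{n+1}[W_n\Pi^{(n+1)}]$ and $h_n=\operatorname{Tr}[H_n\rho^{\otimes n}]$. The operator $H_n$ is positive and commutes with $S_n$. One step of the cloner is described by two further lemmas, proved under the hypotheses (S9) in Secs. S5 D and S5 E.

**Lemma 5 (First moment).** *For $N-1\le n\le N+M$,*

$$H_n\le\sum_{\lambda\vdash n}\theta_l(\lambda_1)P_\lambda,\qquad h_n\ge\big(1-O(N^{-a}\ln N)\big)\theta .$$

**Lemma 6 (One-step approximation).** *For $N\le n\le N+M$,*

$$\big\|\mathrm{Sym}_{n+1}[W_n(\rho^{\otimes n}\otimes\Pi)]-\theta\rho^{\otimes(n+1)}\big\|_1=O(\eta)\,\theta .$$

To keep the error relative to $\theta^M$, later steps must shrink earlier errors by about $\theta$ each. Let $\Gamma_n$ be the sum of the $P_\lambda$ with $\lambda\vdash n$ and $\lambda_1\le(1+\eta)L$, and put

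$$\mathcal D_n(X)=\mathrm{Sym}_{n+1}[\Gamma_nW_n(X\otimes\Pi)].$$

Both $\mathcal D_n$ and $\mathcal C_n-\mathcal D_n$ are completely positive, by Eq. (S1). For $X\ge0$, Lemma 5 and Eq. (S6) give

$$\operatorname{Tr}\mathcal D_n(X)=\operatorname{Tr}[\Gamma_nH_nX]\le(1+\eta)\theta\operatorname{Tr}X.$$

Hence $\|\mathcal D_n(X)\|_1\le(1+\eta)\theta\|X\|_1$ for Hermitian $X$.

On input $\rho^{\otimes n}$, inserting $\Gamma_n$ removes a positive operator of trace at most

$$\theta\,\mathbb E_n\big[(1+\xi)\mathbf 1_{\xi>\eta}\big]\le2\theta\eta^{-2}\,\mathbb E_n\xi^2=O(\eta)\theta .$$

Lemma 6 therefore gives $\|\mathcal D_n(\rho^{\otimes n})-\theta\rho^{\otimes(n+1)}\|_1=O(\eta)\theta$.

Take $\omega=\mathcal D_{N+M-1}\circ\dots\circ\mathcal D_N(\rho^{\otimes N})$, so that $0\le\omega\le\mathcal T_\beta(\rho^{\otimes N})$. A telescoping sum bounds its distance from $\theta^M\rho^{\otimes(N+M)}$ by $O(M\eta)(1+\eta)^M\theta^M$. Since $M\eta\le1$, the claim follows. ∎

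To convert this into a fidelity bound, let $\varrho,\sigma$ be states with $0\le\omega\le\sigma$ and $\|\omega-t\varrho\|_1\le\epsilon t$. Then

$$F(\varrho,\sigma)\ge(1-2\epsilon)t,\qquad\tfrac12\|\varrho-\sigma\|_1\le1-t+\epsilon t .\tag{S12}$$

For the first inequality, use $F(\varrho,\sigma)\ge tF(\varrho,\omega/t)$ and the Powers–Størmer bound $2\sqrt{F(X,Y)}\ge\operatorname{Tr}X+\operatorname{Tr}Y-\|X-Y\|_1$. For the second, use $\operatorname{Tr}(\varrho-\sigma)_+\le\operatorname{Tr}(\varrho-\omega)_+$.

*Proof of Theorem 2.* Let $\Pi$ be the support projector, so $\rho Q=0$. The first condition in Eq. (S9) is immediate if all nonzero eigenvalues are at least $\tau$. For a flat state it follows from Eq. (S5), since

$$\frac{lL}{L+l}\le\min(l,L)\le3\sqrt N\le\frac1\tau .$$

Theorem 4 and Eq. (S12) give the lower bound, and Theorem 3 gives the converse. Since $\mathcal T_\beta$ is covariant, the converse also bounds its fidelity at $\rho$ itself. ∎

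*Proof of Theorem 1.* Let $f=\min_{1\le l\le r}f_l$. Theorem 3, applied to flat states, and Eq. (S5) give the converse for both figures of merit.

For achievability, take $a=1/16$, so that $\tau=N^{-13/16}$ and $\eta=N^{-1/48}$. Use $\mathcal T_\beta$ with probability $1-\eta$, and otherwise append $M$ maximally mixed states. Let $\rho$ have rank at most $r$.

Suppose first that $(\operatorname{Tr}\sqrt\rho)^2\le N^{9/16}$. Let $\Pi$ project onto the eigenvalues that are at least $\tau$. Then

$$\delta\le\sqrt\tau\operatorname{Tr}\sqrt\rho\le N^{-1/8},$$

so Eq. (S9) holds, with $1\le l\le r$. As $\operatorname{Tr}\rho^2\ge(1-\delta)^2/l$, Lemma 1 gives $L\ge(1-O(N^{-1/8}))(N/l+2\sqrt N)$. Hence $\theta\ge(1-O(N^{-1/8}))f$. Both claims follow from Theorem 4 and Eq. (S12), applied to $(1-\eta)\omega$.

Suppose instead that $(\operatorname{Tr}\sqrt\rho)^2>N^{9/16}$. Then $d\ge r>N^{9/16}$, and $f\le f_{\lceil\sqrt N\rceil}\le5\sqrt N/d$. The maximally mixed branch alone gives fidelity at least

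$$\eta\left(\frac{(\operatorname{Tr}\sqrt\rho)^2}{d}\right)^M\ge N^{-1/48}\left(\frac{N^{1/16}}5\right)^Mf^M\ge f^M .$$

The trace-distance claim is trivial in this case, because $f\le5N^{-1/16}$.

It remains to derive Eq. (1). We have

$$\frac1{f_l}-1=\frac{l(d-l)}{(\sqrt N+l)^2},$$

whose derivative in $l$ has the sign of $d\sqrt N-l(d+2\sqrt N)$. The real minimizer of $f_l$ is thus $l_*=d\sqrt N/(d+2\sqrt N)$, and $f_{l_*}=1-d^2/(d+2\sqrt N)^2$. Rounding is harmless, since

$$f_{\lceil l_*\rceil}\le\theta_{\lceil l_*\rceil}\big(N/l_*+2\sqrt N\big)\le(1+N^{-1/2})f_{l_*}.\qquad∎$$

## S4. Relation with random purification

Write $D[n]=\binom{D+n-1}{n}$. In dimension $D=rd$, Werner's map is

$$X\mapsto\frac{D[N]}{D[N+M]}P_{\rm sym}(X\otimes I^{\otimes M})P_{\rm sym}.$$

Every purification of a rank-$l$ state lies in the subspace $\operatorname{supp}\rho\otimes\mathbb C^r$, of dimension $D'=rl$. Compressing the output to this subspace gives Werner's map in dimension $D'$, multiplied by $D[N]D'[N+M]/(D[N+M]D'[N])$. This factor is Eq. (3).

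For $M=1$ and $r=d$, pure inputs therefore limit the worst-case fidelity to $(N+d)/(N+d^2)$. Data processing guarantees at least $(N+1)/(N+d^2)$. These two bounds give $N_{\rm RP}$ in Eq. (4). Solving Eq. (1) for $N$ gives $N_{\rm opt}$, with bounded $N$ excluded by Werner's pure-state optimum.

## S5. Proof of technical lemmas

Lemma 1 is independent of the others. Lemmas 3 and 4 are algebraic and do not involve $\rho$. They yield Lemma 5, which is then used for Lemma 6.

### A. Proof of Lemma 1

We count terms in a moment of the Jucys–Murphy element, following the method of Biane [14] and Okounkov [15]. Let $m<N$ be even and let $q=\operatorname{Tr}\rho^2$. Reversing the word shows that $\lambda_1'$ is stochastically dominated by $\lambda_1$. Therefore

$$\operatorname{Tr}\big[\rho^{\otimes(N+1)}J_{N+1}^m\big]\le\mathbb E_N\max(\lambda_1,\lambda_1')^m\le2\,\mathbb E_N\lambda_1^m .$$

Expand the left side over the products $\pi=(i_1,N+1)\cdots(i_m,N+1)$. Each contributes $\prod_\gamma\operatorname{Tr}\rho^{|\gamma|}\ge0$, where $\gamma$ runs over the cycles of $\pi$. Jensen's inequality gives $\operatorname{Tr}\rho^{j+1}\ge q^j$. The contribution is thus at least $q^t$ whenever $\pi$ is a product of $t$ transpositions.

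Keep the sequences in which $2j$ positions form a noncrossing matching of equal indices, with no other coincidences. There are at least $\binom m{2j}\mathrm{Cat}_j(N-m)^{m-j}$ of them, where the Catalan number satisfies $\mathrm{Cat}_j\ge4^j/(m+1)^2$. The matched factors alone multiply to the identity, so $\pi$ is a product of $m-2j$ conjugates of the remaining factors. Summing over $j$,

$$2\,\mathbb E_N\lambda_1^m\ge\frac{(1-m/N)^m}{(m+1)^2}\sum_j\binom m{2j}(Nq)^{m-2j}(2\sqrt N)^{2j}\ge\frac{(1-m/N)^m}{2(m+1)^2}\big(Nq+2\sqrt N\big)^m .$$

Next we bound the moment from above, as in Ref. [16]. Apply $x^m\le(m/et)^me^{tx}$ with $t=\ln(1+m/L)\ge m/(L+m)$. Equation (S4) gives $\mathbb E_N\lambda_1^m\le(m/t)^m\le(L+m)^m$. Hence

$$L+m\ge(1-m/N)(2m+2)^{-2/m}\big(Nq+2\sqrt N\big).$$

Take $m=2\lceil N^{1/4}\rceil$. ∎

### B. Proof of Lemma 3

By the hook-length formula, $k_\lambda(\lambda_1)=\prod_h h/(h+1)$, where $h$ runs over the hook lengths in the first row. These are $\lambda_1$ distinct positive integers, so $k_\lambda(\lambda_1)\ge1/(\lambda_1+1)$. Therefore

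$$Z_\lambda\ge\frac{e^{\beta\lambda_1}}{\lambda_1+1},$$

which is the bound on $w_\lambda(\lambda_1)$. The function $\beta\mapsto\ln Z_\lambda$ is convex, vanishes at zero, and has derivative $\bar c_\lambda$. Thus $\bar c_\lambda\ge\beta^{-1}\ln Z_\lambda$, which gives the lower bound on $\bar c_\lambda$. The upper bound holds because every addable content is at most $\lambda_1$.

Now let $\kappa\nearrow\lambda$ by a box of content $x$. Interlacing gives $k_\kappa(x\pm1)=0$. Comparing residues in Eq. (S3) shows that

$$k_\lambda=k_\kappa-k_\kappa(x)\mathbf 1_{\{x\}}+\nu,$$

where $\nu\ge0$ and $\nu(c)=k_\kappa(c)/((c-x)^2-1)$ for $|c-x|\ge2$. The two transition measures have the same mass and mean, so $\nu$ has mass $k_\kappa(x)$ and barycenter $x$. Jensen's inequality gives $Z_\lambda\ge Z_\kappa$.

For the other direction, drop the terms with $c<x$:

$$\begin{aligned}Z_\lambda-Z_\kappa&=\sum_c\nu(c)\big(e^{\beta c}-e^{\beta x}\big)\\&\le k_\kappa(x)e^{\beta x}(e^\beta-1)+\sum_{c\ge x+2}k_\kappa(c)e^{\beta c}\frac{\beta(c-x)}{(c-x)^2-1}\le(e^\beta-1)Z_\kappa .\qquad∎\end{aligned}$$

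### C. Proof of Lemma 4

We use Biane's conditional expectation [14], the map $\mathcal E:\mathbb C[S_{n+1}]\to\mathbb C[S_n]$ that deletes all permutations moving $n+1$. Every $T\in\mathbb C[S_{n+1}]$ decomposes as

$$T=\mathcal E(T)+\sum_{i\le n}T_i\,(i,n+1),\qquad T_i=\mathcal E\big(T\,(i,n+1)\big).$$

Consequently,

$$\operatorname{Tr}_{n+1}\big[TK^{(n+1)}\big]=(\operatorname{Tr}K)\,\mathcal E(T)+\sum_{i\le n}T_iK^{(i)} .\tag{S13}$$

Take $T=P_\lambda P_\mu$, with added content $c$. The character formula for $P_\mu$ and the branching rule give $\mathcal E(T)=k_\lambda(c)P_\lambda$. For $K=I$, the right side of Eq. (S13) is $\mathcal E(T(d+J_{n+1}))=(d+c)k_\lambda(c)P_\lambda$. Summing with the weights $w_\lambda(c)$ proves Eq. (S7).

For general $K$, the last sum in Eq. (S13) equals $n\,\mathrm{Sym}_n[T_nK^{(n)}]$, because $T$ commutes with $S_n$. Equation (S2) gives $J_{n+1}s=sJ_n+1$, so

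$$cT_n=\mathcal E(TJ_{n+1}s)=T_nJ_n+k_\lambda(c)P_\lambda .$$

Also $T_n=P_\lambda T_n$. If $\kappa\nearrow\lambda$ by a box of content $y$, then $y\ne c$ and

$$T_nP_\kappa=\frac{k_\lambda(c)}{c-y}P_\kappa P_\lambda .$$

Summing with the weights proves Eq. (S8), where $\Phi_n$ acts on the range of $P_\kappa P_\lambda$ as the scalar

$$\sum_ck_\lambda(c)\frac{w_\lambda(c)}{c-y}=\sum_ck_\lambda(c)\frac{w_\lambda(c)-w_\lambda(y)}{c-y}.$$

The equality uses $G_\lambda(y)=0$, from Eq. (S3). Each difference quotient lies between $0$ and $\frac\beta2(w_\lambda(c)+w_\lambda(y))$. The scalar is therefore nonnegative, and by Lemma 3 it is at most

$$\frac\beta2\left(\frac1{d+\lambda_1}+w_\lambda(y)\right)\le\frac\beta2\left(\frac1{d+\kappa_1}+w_\kappa(y)\right).$$

The last expression is the eigenvalue of $\frac\beta2(V_{n-1}+W_{n-1})$ on the same range. ∎

### D. Proof of Lemma 5

Write $H_n=\operatorname{Tr}_{n+1}W_n-\operatorname{Tr}_{n+1}[W_nQ^{(n+1)}]$. For $K=Q$, the last term in Eq. (S8) is positive by Eq. (S1). Hence

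$$H_n\le\sum_\lambda\frac{d+\bar c_\lambda-(d-l)}{d+\lambda_1}P_\lambda\le\sum_\lambda\theta_l(\lambda_1)P_\lambda .$$

For the lower bound, let $v$ be a unit eigenvector of $\rho$ in the range of $Q$, with eigenvalue $p\le\tau$. For $0\le n\le N+M$, put

$$x_n=\operatorname{Tr}\big[W_n(\rho^{\otimes n}\otimes|v\rangle\langle v|)\big],\qquad b_n=\mathbb E_n\frac1{d+\lambda_1}.$$

Then $x_0=b_0=1/d$. We also have $b_{n-1}\le2b_n$, since adding a box at most doubles $d+\lambda_1$. Lemma 4 gives

$$x_n=b_n+np\operatorname{Tr}\big[\Phi_n(\rho^{\otimes(n-1)}\otimes|v\rangle\langle v|)\big]\le b_n+\frac{\beta np}2(b_{n-1}+x_{n-1}).$$

Since $\beta np\le2N^{4a-1/2}\le1/2$, induction on $n$ yields

$$x_n\le(1+4\beta np)\,b_n\le3b_n .$$

Sum the first of these inequalities over an eigenbasis of $\rho$ in the range of $Q$. With Eq. (S7) and Lemma 3, this gives

$$h_n\ge\mathbb E_n\theta_l(\lambda_1)-b_n\big(\beta^{-1}\ln(n+1)+4\beta n\delta\big).$$

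Now let $n\ge N-1$. The first term is at least $(1-O(N^{-1/4}))\theta$, by Eqs. (S6) and (S10). Moreover,

$$\frac{d+L}{d+\lambda_1}\le2+(L+1)\mathbf 1_{\xi>1/2},$$

so Eq. (S10) gives $b_n=O(1/(d+L))=O(\theta/\sqrt N)$. The factor multiplying $b_n$ is $O(N^{1/2-a}\ln N)$, which proves the claim. ∎

### E. Proof of Lemma 6

Let $B$ be the inverse of $\rho$ on the range of $\Pi$, and zero on its complement. Let $W^{[i]}$ be $W_n$ conjugated by $(i,n+1)$, with $W^{[n+1]}=W_n$. By Eq. (S1),

$$R:=\mathrm{Sym}_{n+1}\big[W_nB^{(n+1)}\big]=\frac1{n+1}\sum_iW^{[i]}B^{(i)}=\frac1{n+1}\sum_iB^{(i)}W^{[i]}.$$

Thus $R$ is Hermitian. It commutes with $\varrho=\rho^{\otimes(n+1)}$, because permutations and the $B^{(i)}$ do. Furthermore,

$$\mathrm{Sym}_{n+1}[W_n(\rho^{\otimes n}\otimes\Pi)]=R\varrho,\qquad\operatorname{Tr}R\varrho=h_n.$$

By Cauchy–Schwarz,

$$\|(R-\theta)\varrho\|_1^2\le\operatorname{Tr}[R^2\varrho]-2\theta h_n+\theta^2 .$$

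In view of Lemma 5 and $\sqrt{N^{-a}\ln N}=O(\eta)$, it suffices to prove

$$\operatorname{Tr}[R^2\varrho]\le\big(1+O(N^{-a}\ln N)\big)\theta^2 .\tag{S14}$$

**Expansion of the second moment.** Write $A=W_n$, $A'=W_{n-1}$, $s=(n,n+1)$, and $X^s=sXs$. Define the positive functional

$$\langle X\rangle=\operatorname{Tr}\big[X\,(\rho^{\otimes(n-1)}\otimes\Pi\otimes\Pi)\big],$$

which satisfies $\langle X^s\rangle=\langle X\rangle$. Expand $R^2=(n+1)^{-2}\sum_{i,j}B^{(i)}W^{[i]}W^{[j]}B^{(j)}$. Cyclicity of the trace and permutation symmetry give

$$\operatorname{Tr}[R^2\varrho]=\frac1{n+1}\operatorname{Tr}\big[A^2(\rho^{\otimes n}\otimes B)\big]+\frac n{n+1}\langle A^sA\rangle .\tag{S15}$$

Lemma 3 gives $A^2\le\sum_\lambda\theta_1(\lambda_1)P_\lambda A$, and Eq. (S9) gives $B\le\frac{L+l}{\tau L}\Pi$. By Lemma 5 and Eq. (S11), the first term in Eq. (S15) is at most

$$\frac{L+l}{n\tau L}\,\mathbb E_n[\theta_1(\lambda_1)\theta_l(\lambda_1)]=O\!\left(\frac{\theta^2}{N\tau}\right)=O(N^{-3a})\theta^2 ,$$

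where we used $\theta_1(L)=\theta\,(L+1)/(L+l)$.

For the second term, put $\Delta=A-(A')^s$. The operators $A$ and $A'$ commute, so expanding $\Delta^s\Delta$ gives

$$\langle A^sA\rangle=2\langle A'A\rangle-\langle A'(A')^s\rangle+\langle\Delta^s\Delta\rangle .\tag{S16}$$

**The first two terms of Eq. (S16).** Let $\Theta=\sum_{\kappa\vdash n-1}\theta_l(\kappa_1+1)P_\kappa$. Lemma 5 implies $H_n\le\Theta$ and $H_{n-1}\le\Theta$. Both $H_n$ and $\Theta$ commute with $A'$, and $\Theta$ commutes with $H_{n-1}$. Tracing out the last two systems one at a time,

$$\begin{aligned}\langle A'A\rangle&=\operatorname{Tr}\big[A'H_n(\rho^{\otimes(n-1)}\otimes\Pi)\big]\le\operatorname{Tr}\big[\Theta H_{n-1}\rho^{\otimes(n-1)}\big]\\&\le\operatorname{Tr}\big[\Theta^2\rho^{\otimes(n-1)}\big]\le\big(1+O(N^{-1/4})\big)\theta^2 .\end{aligned}$$

The operator $A'$ acts trivially on system $n+1$, and $(A')^s$ acts trivially on system $n$. Therefore

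$$\langle A'(A')^s\rangle=\operatorname{Tr}\big[H_{n-1}^2\,\rho^{\otimes(n-1)}\big]\ge h_{n-1}^2\ge\big(1-O(N^{-a}\ln N)\big)\theta^2 .$$

**The last term of Eq. (S16).** By Cauchy–Schwarz, $|\langle\Delta^s\Delta\rangle|\le\langle\Delta^2\rangle$. We bound $\Delta$ on each nonzero block $P_\kappa P_\mu$, where $\kappa\vdash n-1$ and $\mu\vdash n+1$. Such a block is invariant under $s$, $J_n$, $J_{n+1}$, $A$, and $A'$.

The two boxes of $\mu/\kappa$ have distinct contents $x<y\le\kappa_1+1$. On the block, the joint eigenvalues of $(J_n,J_{n+1})$ are $(x,y)$ or $(y,x)$. Put $u=w_\kappa(y)$, so that $u\le e^\beta\theta_1(\kappa_1)$ by Lemma 3.

Since $\kappa$ has at most $d$ rows, $d+\kappa_1\ge2\sqrt{n-1}\ge1/\beta$. Lemma 3 then gives $e^{-2\beta}w_\kappa\le w_\lambda\le w_\kappa$ for $\kappa\nearrow\lambda$. On the block, we consequently have

$$\|A-w_\kappa(J_{n+1})\|\le2\beta u,\qquad A'=w_\kappa(J_n),\qquad A+A'\ge e^{-2\beta}u .$$

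Both $J_{n+1}$ and $sJ_ns$ have spectrum in $\{x,y\}$ there, so $w_\kappa$ may be replaced by its affine interpolant at these two points. By Eq. (S2),

$$w_\kappa(J_{n+1})-(A')^s=\frac{w_\kappa(y)-w_\kappa(x)}{y-x}\,s,$$

which has norm at most $\beta u$. Thus $\|\Delta\|\le3\beta u$ on the block. Summing over blocks,

$$\Delta^2\le9e^{3\beta}\beta^2\sum_\kappa\theta_1(\kappa_1)P_\kappa(A+A').$$

The bounds $H_n,H_{n-1}\le\Theta$ show that each of $\langle P_\kappa A\rangle$ and $\langle P_\kappa A'\rangle$ is at most $l\,\theta_l(\kappa_1+1)\Pr(\kappa)$. Equation (S11) gives

$$\langle\Delta^2\rangle=O\big(\beta^2\,l\,\theta_1(L)\,\theta\big).$$

Taking the trace of the first condition in Eq. (S9) yields $lL/(L+l)\le1/\tau$, so $l\,\theta_1(L)\le2\theta/\tau$. Therefore

$$\langle\Delta^2\rangle=O(\beta^2/\tau)\,\theta^2=O(N^{-a})\,\theta^2 .$$

Substituting these estimates into Eqs. (S16) and (S15) proves Eq. (S14). ∎

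## References

[1] W. K. Wootters and W. H. Zurek, Nature **299**, 802 (1982); D. Dieks, Phys. Lett. A **92**, 271 (1982).

[2] R. F. Werner, Optimal cloning of pure states, Phys. Rev. A **58**, 1827 (1998).

[3] S. Jeon, V. Sohn, and C. Oh, Optimal copy complexity of quantum state cloning, arXiv:2608.24484.

[4] M. Fanizza, D. Grinko, T. Scharnhorst, and J. Spilecki, Optimal cloning of mixed states, arXiv:2608.27298.

[5] Z. Li, E. Theil, A. W. Harrow, and I. Chuang, preprint on coherent quantum inference (2026), as cited in Refs. [3,4].

[6] E. Tang, J. Wright, and M. Zhandry, Conjugate queries can help, preprint (2025).

[7] J. Fei and J. Wang, Asymptotically optimal mixed-state cloning, arXiv:2609.35986.

[8] L. Mančinska and E. Theil, Classification and implementation of unitary-equivariant and permutation-invariant quantum channels, arXiv:2510.08154.

[9] T. Scharnhorst, J. Spilecki, and J. Wright, Nonasymptotic bounds for quantum purity amplification, arXiv:2605.27262.

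[10] A. Okounkov and A. Vershik, A new approach to representation theory of symmetric groups, Selecta Math. **2**, 581 (1996).

[11] S. V. Kerov, Transition probabilities for continual Young diagrams and the Markov moment problem, Funct. Anal. Appl. **27**, 104 (1993).

[12] R. O'Donnell and J. Wright, Efficient quantum tomography, STOC 2016.

[13] S. Boucheron, G. Lugosi, and P. Massart, A sharp concentration inequality with applications, Random Struct. Algorithms **16**, 277 (2000).

[14] P. Biane, Representations of symmetric groups and free probability, Adv. Math. **138**, 126 (1998); Approximate factorization and concentration for characters of symmetric groups, Int. Math. Res. Not. **2001**, 179.

[15] A. Okounkov, Random matrices and random permutations, Int. Math. Res. Not. **2000**, 1043.

[16] T. D. Ahle, Sharp and simple bounds for the raw moments of the binomial and Poisson distributions, Stat. Probab. Lett. **182**, 109306 (2022).
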